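# On exact normalization in graph-based parsing with regular constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of an arc-factored dependency parser is a determinant. Grammars add well-formedness constraints, and the effect of these constraints on complexity has so far been studied one example at a time. We classify all regular constraints. For every regular language of tagged unordered forests, the partition function over well-formed parses is either computable from polynomially many determinants or #P-hard. Four identities separate the two cases, and it is decidable whether they hold. The tractable side contains long-range constraints, which we handle with the all-minors matrix-tree theorem. We also obtain complete classifications for the two extensions used in graph-based semantic parsing: arc weights that depend on the tags of both endpoints, and words that stay outside the parse.

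## 1 Introduction

A graph-based parser scores the arcs between the words of a sentence and defines a distribution over arborescences. Training by maximum likelihood requires the normalizing constant of this distribution, called the partition function. Without constraints, the matrix-tree theorem gives it as a determinant (Koo et al., 2007; Smith and Smith, 2007; McDonald and Satta, 2007).

Applications usually need more than an arborescence. In the semantic parser of Petit and Corro (2023), each predicate must receive the right number of arguments of each type, and some words carry no meaning. These authors prove that MAP inference is NP-hard, and they train with an upper bound on the partition function that ignores the constraints. Losses of this kind can be inconsistent (Corro, 2023). This raises a question about the design of grammars: which constraints can be kept in the training objective exactly?

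The known answers are isolated. Requiring the root to have one child is easy (Koo et al., 2007), while bounding the number of children of every word is hard (McDonald and Satta, 2007). From several hardness results, McDonald and Satta suggested that no model richer than the arc-factored one is likely to be tractable. To our knowledge, no general boundary has been established.

We determine this boundary for all regular constraints, *i.e.* all properties of tagged unordered trees that a finite tree automaton can check. They include typed valencies, optional and repeated arguments, feature agreement, depth bounds, dominance requirements and counting modulo a constant. Our results are the following:

- We prove that the partition function of every regular constraint is either polynomial-time computable or #P-hard, with a decidable criterion (Theorem 1).
- We give one algorithm for all tractable cases. It inspects a bounded number of words and uses determinants to account for their long-range connections (Section 4).
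- We describe the tractable constraints on untagged trees explicitly (Corollary 1).
- We extend the dichotomy to the clustered graphs and not-necessarily-spanning parses of Petit and Corro (Theorem 2 and Corollary 2).

## 2 Constrained graph-based parsing

**Notations and definitions.** Let $E$ be a finite set of tags. A *parse* $T$ of the words $1,\dots,n$ gives each word a tag and a head in $\{0,\dots,n\}$, so that the arcs form an arborescence rooted at $0$. The input gives a nonnegative rational weight $w(q,v,a)$ to the choice of head $q$ and tag $a$ for word $v$. The weight $w(T)$ is the product over all words. The *shape* of $T$ is the forest obtained by deleting $0$ and forgetting word positions.

Forests are finite, unordered and tagged by $E$. We write $\varepsilon$ for the empty forest, $s+t$ for disjoint union, $j\cdot s$ for $j$ copies of $s$, and $a(s)$ for the tree with a node tagged $a$ above $s$. We abbreviate $a(\varepsilon)$ to $a$. A node without a parent is a *top* node, and the others are *lower* nodes. Their tags are the top tags and lower tags of the forest. A node with a child is *inner*.

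A *context* is a forest with one extra leaf $\square$, called the hole. We write $Xs$ and $XY$ for the substitution of a forest $s$ or a context $Y$ into the hole of $X$. Contexts with several holes are written $D[s_1,\dots,s_j]$.

### 2.1 Regular constraints

A constraint is a set $L$ of forests. Its indicator function is $f$, and we apply $f$ to parses through their shapes. Write $s\equiv s'$ if $f(Cs)=f(Cs')$ for all contexts $C$, and $X\equiv X'$ if $Xs\equiv X's$ for all $s$. The constraint is *regular* if $\equiv$ has finitely many classes of forests, say $N$. Equivalently, it is definable in monadic second-order logic with modular counting (Courcelle, 1990).

The classes of contexts then form a finite monoid. We fix $\omega\ge1$ such that $X^{2\omega}\equiv X^\omega$ for every $X$. In particular, $2\omega\cdot s\equiv\omega\cdot s$. A *pump* is a context $u$ of the form $a(X)$ such that $uu\equiv u$. When a pump $u$ is understood, we write
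$$s\oplus t=u(s+t).$$

### 2.2 The partition function and its complexity

For a fixed $L$, the problem is to compute
$$Z_L(w)=\sum_T f(T)\,w(T).$$
Consider the following conditions.

**(C1)** Let $D$ be any two-hole context and $s_1,s_2$ any forests. Call $(h_1,h_2)$ *admissible* if every top tag of $h_i$ is a top tag of $s_i$, and every lower tag of $h_1+h_2$ is a lower tag of $s_1+s_2$. On admissible pairs,
$$f(D[\omega\cdot s_1+h_1,\ \omega\cdot s_2+h_2])$$
depends only on three counts per tag, taken modulo $\omega$: its top occurrences in $h_1$, its top occurrences in $h_2$, and its lower occurrences in $h_1+h_2$.

The other three conditions range over all pumps $u$, forests $s,t$, contexts $X$, two-hole contexts $D$ and integers $j\ge0$.

**(C2)** $u(us+j\cdot u\varepsilon)\equiv us$.

**(C3)** $uXus\equiv uXu\varepsilon\oplus us$.

**(C4)** $f(D[us\oplus ut,u\varepsilon])+f(D[u\varepsilon,us\oplus ut])=f(D[us,ut])+f(D[ut,us])$.

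Informally, (C1) says that only counts are visible in a large group of siblings. Conditions (C2) and (C3) say that branching and dominance are invisible along long paths. Condition (C4) says that two distant subtrees do not interact when each chooses between the same two attachment sites.

**Theorem 1.** *Let $L$ be regular. If (C1)–(C4) hold, then $Z_L$ is computable in polynomial time, as a linear combination of polynomially many determinants. Otherwise $Z_L$ is #P-hard, even when all weights lie in $[1,2]$. Given an automaton for $L$, it is decidable which case holds.*

Hardness is with respect to polynomial-time Turing reductions. Section 4 gives the algorithm, Appendix A proves hardness, and Appendix B proves decidability. Table 1 lists examples.

| Constraint | Complexity |
|---|---|
| The root has exactly one child | polynomial |
| All words tagged $a$ have the same head | polynomial |
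| The unique $b$ lies below a child of the root that has an even number of children | polynomial |
| The depth is at most $d$, for a fixed $d\ge2$ | #P-hard, fails (C1) |
| The number of leaves is even | #P-hard, fails (C1) |
| Every word has at most $d$ children, for a fixed $d\ge1$ | #P-hard, fails (C2) |
| The unique $b$ is an ancestor of the unique $c$ | #P-hard, fails (C3) |
| The unique $b$ and the unique $c$ lie below the same child of the root | #P-hard, fails (C4) |

*Table 1: Examples over the tags $a,b,c$.*

## 3 Consequences for training

In the tractable case, arc marginals are also computable in polynomial time, because $Z_L$ is affine in each weight. This gives the exact gradient of the log-likelihood. It also gives MAP inference for polynomially bounded integer scores $\phi$: use the weights $B^{\phi}$, with $B$ larger than the number of parses.

### 3.1 Untagged trees

The *$b$-view* of a parse is the unordered tree obtained by exploring it from the root down to depth $b$. We visit the children of a vertex if there are fewer than $b$ of them. Otherwise we record only that there are many, and their number modulo $b$.

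**Corollary 1.** *Let $L$ be regular and $|E|=1$. Suppose that, for some $b$, membership of forests with at least $b$ inner nodes depends only on the $b$-view and on $n \bmod b$. Then $Z_L$ is computable in polynomial time. If there is no such $b$, it is #P-hard.*

So for untagged trees, the suggestion of McDonald and Satta holds apart from conditions near the root and parses with boundedly many heads.

### 3.2 Semantic parsing

In the clustered graphs of Petit and Corro (2023), the weight of an arc may also depend on the tag of its head. Let $Z_L^{\mathrm{cl}}$ be the partition function of this model. One more condition is needed.

**(C5)** $L$ contains no forest $D[\omega\cdot s_1,\omega\cdot s_2]$ such that $s_1+s_2$ has both an inner node and two distinct tags.

**Theorem 2.** *For regular $L$, the function $Z_L^{\mathrm{cl}}$ is computable in polynomial time if (C1)–(C5) hold, and is #P-hard otherwise.*

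Their parser also attaches unused words to the root with a null tag $\emptyset$. A set $\mathcal A$ of abstract syntax trees, none of which uses $\emptyset$, thus defines the constraint $L=\{t+j\cdot\emptyset : t\in\mathcal A,\ j\ge0\}$.

**Corollary 2.** *Let $\mathcal A$ be regular. If its trees have a bounded number of inner nodes, then $Z_L$ and $Z_L^{\mathrm{cl}}$ are computable in polynomial time. Otherwise both are #P-hard.*

Appendix B proves these three statements.

## 4 Efficient inference

### 4.1 Queries and determinants

Let $I$ and $P$ be sets of words of equal size, each listed in increasing order. Let $A_{I,P}(T)$ be the matrix whose $(v,p)$ entry is $1$ if $v$ belongs to the subtree of $p$, and $0$ otherwise. The empty determinant is $1$. We use the following form of the all-minors matrix-tree theorem (Chaiken, 1982).

**Lemma 1.** *In a digraph with weights $w(q,v)$, the sum of $w(F)\det A_{I,P}(F)$ over spanning forests $F$ with root set $\{0\}\cup P$ is an explicit $n\times n$ determinant.*

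*Proof.* Let $e_v$ be the unit vectors, with $e_0=0$. For $v\notin P$, let row $v$ be $\sum_q w(q,v)(e_v-e_q)$. Let the row of the $i$-th member of $P$ be $e_{v_i}$, where $v_i$ is the $i$-th member of $I$. Expanding by multilinearity chooses a head for each $v\notin P$. A choice with a cycle has dependent rows. In a forest, row operations replace $e_{v_i}$ by the vector of the root of $v_i$. The determinant then equals $\det A_{I,P}(F)$, since the block outside $P$ is unitriangular in a topological order. ∎

We allow four kinds of *queries* about a parse:

1. the head and tag of a given word;
2. the number of children tagged $a$ of a given vertex, and their list if this number is below a constant;
3. the total number of words tagged $a$;
4. whether the number of words with a child tagged $a$ is below a constant, and if so their list.

A *determinantal expansion* of $f$ is an identity
$$f(T)=\sum_{|I|=|P|<\mu}c_{I,P}(T)\det A_{I,P}(T)\tag{1}$$
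with a constant $\mu$ and two further properties. First, one polynomial-time procedure computes $c_{I,P}(T)$ from $n,I,P$ and a bounded number of adaptive queries. Second, whenever $c_{I,P}(T)\ne0$, the answers reveal the paths from $0$ to $P$, and no member of $P$ is an ancestor of another.

**Lemma 2.** *If $f$ has a determinantal expansion, then $Z_L$ is computable in polynomial time as a linear combination of determinants.*

*Proof.* Each query has polynomially many answers, so we can enumerate $I$, $P$ and all runs of the procedure.

A *count condition* prescribes, for boundedly many sets of tagged arcs, how many arcs of $T$ lie in each set. Each answer to a query of the first three kinds is a count condition. For the fourth kind, the event that a given list is returned is a disjoint union of polynomially many count conditions. The remaining answer is the complement of all these events. Hence the indicator of a run is a signed sum of polynomially many count conditions.

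To impose a count condition, multiply the weights in each of its sets by a separate indeterminate and extract a coefficient by interpolation, as in Barahona and Pulleyblank (1987). It remains to sum $w(T)\det A_{I,P}(T)$ over parses containing the known paths to $P$. Delete all other arcs entering the words on these paths, sum over tags, and factor out the arcs entering $P$. What remains is the sum in Lemma 1. ∎

### 4.2 Rewriting rules

We assume (C1)–(C4) for the rest of this section. Condition (C1) also applies to a single hole, by taking $s_2=\varepsilon$. Among any $\omega N$ sibling subtrees, $\omega$ are equivalent to one of them, say $t$. Adding $\omega\cdot t$ beside them therefore preserves equivalence.

By Ramsey's theorem, there is an $\ell$ such that every sequence of $\ell$ contexts has a nonempty consecutive product that is idempotent up to $\equiv$. In particular, any $\ell$ consecutive ancestors of a node, with their side branches, contain a pump.

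Call a tag $c$ *frequent* in a forest or context if at least $k$ nodes have a child tagged $c$. The next lemma fixes $k$.

**Lemma 3.** *For large enough $k$, if $c$ is frequent in a context $D$, then there are a two-hole context $D'$ and a tree $t$ with lower tag $c$ such that $Ds\equiv D'[s,\omega\cdot t]$ for all $s$. Tags frequent in $D$ remain frequent in $D'$.*

*Proof.* Let $S$ be the set of nodes with a child tagged $c$, and let $\bar S$ consist of these nodes and their ancestors. Suppose that more than $\omega N$ nodes of $\bar S$ are siblings, where top nodes count as siblings. At most one of their subtrees contains the hole. We can therefore add $\omega$ copies of one of the others.

Otherwise, call a node active if it lies in $S$ or has at least two children in $\bar S$. Degrees in $\bar S$ are bounded, so for large $k$ some downward path contains $4\ell+3$ active nodes. Cut from it $2\ell+1$ consecutive contexts, each containing two active nodes of the path and hence a node tagged $c$. At most one contains the hole of $D$ in a side branch. Thus $\ell$ consecutive ones avoid that hole, and they yield a pump $u$ containing $c$. Put $t=uu\varepsilon$. By (C2), we may replace $u$ by $u(u\square+\omega\cdot t)$.

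Neither construction decreases the number of nodes with a child of a given tag. ∎

Fix a nonempty $\Gamma\subseteq E$. A *$\Gamma$-forest* or *$\Gamma$-context* has all its tags in $\Gamma$. A forest or context is *rich* if every tag of $\Gamma$ is frequent in it, and *balanced* if all its tag counts are multiples of $\omega$. Two forests are *congruent* if their tag counts agree modulo $\omega$.

**Lemma 4.** *Let $D$ be a rich context and $t$ a tree with top tag $a$. Let $h,h'$ be congruent forests with the same number of trees modulo $\omega$. Suppose that all their top tags are $a$, and that each of their lower tags is in $\Gamma$ or is a lower tag of $t$. Then $f(D(\omega\cdot t+h))=f(D(\omega\cdot t+h'))$.*

*Proof.* Let $c\in\Gamma$ and let $g$ be any forest. Apply Lemma 3 to $D(\square+g)$, and then (C1). This shows that adding $\omega\cdot a(c)$ beside $\omega\cdot t+g$ does not change $f$. Do so for every $c\in\Gamma$, on both sides. Then apply (C1) with $s_1=t+\sum_{c\in\Gamma}a(c)$. ∎

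**Lemma 5.** *If $u$ is a pump, $Cus$ is rich and $Y$ is a balanced $\Gamma$-context, then $f(CuYus)=f(Cus)$.*

*Proof.* Put $t=uu\varepsilon$ and $D=Cu(u\square+us)$. The context $D$ is rich, and every tag of $u$ is a lower tag of $t$. Conditions (C3) and (C2) give
$$CuYus\equiv D(\omega\cdot t+uYu\varepsilon),\qquad Cus\equiv D(\omega\cdot t+uu\varepsilon).$$
Apply Lemma 4. ∎

Let $z$ be the $\omega$-th power of a rich $\Gamma$-context of the form $a(X)$. It is a rich, balanced pump. From now on $\oplus$ refers to $z$.

On classes of trees of the form $zs$, the operation $\oplus$ is commutative, and $z\varepsilon$ is neutral by (C2). For three such trees $p,q,r$, condition (C3) with $X=z(p+\square)+r$ gives $(p\oplus q)\oplus r\equiv(p\oplus r)\oplus q$. So $\oplus$ is associative. Applying (C3) to one hole at a time gives
$$zY[zs_1,\dots,zs_j]\equiv zY[z\varepsilon,\dots,z\varepsilon]\oplus zs_1\oplus\dots\oplus zs_j.\tag{2}$$

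**Lemma 6.** *Let $r,r'$ be $\Gamma$-forests. If they are congruent, then $zr\equiv zr'$. Moreover, if $s+r$ and $s'+r'$ are congruent, then $f(D[s,zr])=f(D[s',zr'])$ for all $D$ in each of these cases:*

*(a) $s=zr_1$ and $s'=zr_1'$ for $\Gamma$-forests $r_1,r_1'$;*

*(b) $s$ consists of $j\ge\omega N$ trees with top tag $a$ and lower tags in $\Gamma$, and $s'=j\cdot a$.*

*Proof.* By (C2), $zr\equiv z(\omega\cdot z\varepsilon+zr)$. Every tag of $\Gamma$ is a lower tag of $z\varepsilon$. The first claim and (a) now follow from (C1).

For (b), choose a tree $t$ of $s$ with $s\equiv\omega\cdot t+s$. Condition (C1) with $(s_1,s_2)=(t,z\varepsilon)$ replaces $\omega\cdot t+s$ and $r$ by $\omega\cdot t+j\cdot a$ and $r'$. Since $j\ge\omega$, condition (C1) with $(s_1,s_2)=(a,z\varepsilon)$ then removes $\omega\cdot t$. ∎

**Lemma 7.** *Let $v$ be a node of a rich forest with at least $\ell$ proper ancestors. If all nodes within distance $2\ell$ of $v$ have tags in $\Gamma$, then inserting $z$ immediately above $v$ does not change $f$.*

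*Proof.* Write the forest as $CuXs$, where $s$ is the subtree at $v$ and the pump $u$ is found among the nearest $\ell$ proper ancestors of $v$. By Lemma 5, it suffices to compare $Cuz\,uXs$ with $Cuz\,uXzs$. The prefix $Cuz$ is rich, so Lemma 5 applies anywhere below it.

Let $g$ be either $s$ or the side forest at a node on the path to the hole of $uX$. Its first $\ell$ levels have tags in $\Gamma$. We rewrite $g$ as $Y[zs_1,\dots,zs_j]$ with $Y$ a $\Gamma$-context, starting from $Y=g$. While $Y$ has a node with a tag outside $\Gamma$, find a pump $u'$ among its proper ancestors. Let $g'$ be the subtree below $u'$, and use Lemma 5 to replace $u'g'$ by $u'z(u'g')$. Regard $z(u'g')$ as the content of a new hole. This removes the offending node from $Y$ and adds no nodes to $Y$, so the process terminates.

Make the same replacements in both forests. Below $Cu$, they become $zY[zs_1,\dots,zs_j]$ and $zY'[zs_1,\dots,zs_j]$, where the $\Gamma$-contexts $Y,Y'$ differ by one copy of $z$. These are equivalent by (2) and Lemma 6. ∎

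### 4.3 Constructing the expansion

**Proposition 1.** *If (C1)–(C4) hold, then $f$ has a determinantal expansion.*

*Proof.* Query the set $\Gamma$ of frequent tags of $T$. If it is empty, there are boundedly many inner nodes, and queries reveal the whole shape. Whenever the shape is known, we use only the term $c_{\emptyset,\emptyset}=f(T)$. So assume that $\Gamma\ne\emptyset$.

**Marks and ports.** The *marks* are the root $0$ and the words with a child whose tag is outside $\Gamma$. There are at most $\mu=k|E|+1$ of them, and queries find them all. A node is *far* if its distance to every mark exceeds $2\ell+1$. We can test this with boundedly many queries, by following heads from the node and from each mark. Every path with $R=(4\ell+3)\mu+1$ nodes contains a far node. A *port* is a far node with no far proper ancestor. Ports have depth less than $R$.

We first find one port $o$. A *family* is the set of children of one vertex with one tag. Descend from the root for $R$ levels, listing the families with fewer than $\omega N$ members. If this exhausts $T$, its shape is known. If it reaches depth $R$, it finds a port.

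Otherwise it meets a larger family, with tag $a$. Add to this family $\omega$ copies of $a(s)$, where $s$ is a path of $R$ nodes tagged in $\Gamma$. By Lemma 4, $f$ is unchanged. The marks are also unchanged, and the path from the root through the first copy contains a port $o$. We continue with the enlarged forest, whose queries we can simulate.

**Islands.** Cut the arc above every far node. This gives a root piece, whose holes correspond to the ports, and a piece $Y_v$ with top $v$ for each far node $v$. All pieces have depth at most $R$. Call $Y_v$ an *island* if it contains a mark, and identify it with $v$. There are fewer than $\mu$ islands, and queries find their tops. Every other $Y_v$ is a $\Gamma$-context. Put $\iota_v=zY_v[z\varepsilon,\dots,z\varepsilon]$.

By Lemma 7, we may insert $z$ above every far node in turn. An insertion adds only tags of $\Gamma$ and decreases no distance, so the hypothesis persists. By (2), the tree at a port then becomes equivalent to the $\oplus$-sum of the $\iota_v$ over all far nodes $v$ in its subtree. The terms that do not come from islands combine into one term $zr_p$, with $r_p$ a $\Gamma$-forest. Lemma 6(a) moves all these terms to $o$.

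For a map $\sigma$ from islands to ports, define $T_\sigma$ by filling each hole $p$ of the root piece with $\bigoplus_{\sigma(v)=p}\iota_v$. An empty sum is $z\varepsilon$. At $o$, add one more term $zr$, with $r$ a $\Gamma$-forest that makes $T_\sigma$ congruent to $T$. The preceding paragraph provides such an $r$, and its choice is irrelevant by Lemma 6. Put $F(\sigma)=f(T_\sigma)$. We have shown that
$$f(T)=F(\pi),$$
where $\pi$ maps each island to the port whose subtree contains it.

**Alternation.** For a set $I$ of islands and a map $\sigma$ from $I$ to the ports, define
$$\Delta_I(\sigma)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(\sigma_J),$$
where $\sigma_J$ agrees with $\sigma$ on $J$ and sends every other island to $o$. Möbius inversion gives $F(\pi)=\sum_I\Delta_I(\pi|_I)$. Also, $\Delta_I(\sigma)=0$ if $\sigma$ takes the value $o$.

Fix all but two arguments of $F$. For any ports $p,q$, condition (C4) gives
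$$F(p,p)+F(q,q)=F(p,q)+F(q,p).$$
The same identity holds for $\Delta_I$, because it is trivial for terms that omit one of the two arguments. Taking $q=o$ gives $\Delta_I(p,p)=0$. The identity then gives $\Delta_I(p,q)=-\Delta_I(q,p)$. Thus $\Delta_I$ is alternating, and
$$\Delta_I(\pi|_I)=\sum_{P}\Delta_I(\sigma_{I,P})\det A_{I,P}(T).$$
Here $P$ ranges over sets of $|I|$ ports other than $o$, and $\sigma_{I,P}$ is the increasing bijection. Ports among the added nodes give zero columns and can be omitted. This proves (1), with $c_{I,P}=\Delta_I(\sigma_{I,P})$ for these pairs and $c_{I,P}=0$ for all others.

**Computing the coefficients.** Queries test whether $P$ consists of ports and reveal the paths to it. It remains to evaluate $F(\sigma)$ when $\sigma$ takes values in $P\cup\{o\}$.

Let $K$ consist of the paths from $0$ to $P\cup\{o\}$ and the paths from the top of each piece to its marks. This set is bounded and is found by queries. Explore the root piece and the islands from their tops, visiting all their nodes in $K$. At each visited node $q$, and for each tag $a$, consider the children of $q$ tagged $a$ that lie outside $K$. If there are fewer than $\omega N$, list them and visit those in the same piece.

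Suppose there are at least $\omega N$. None has a mark in its subtree within distance $2\ell+1$, since it would then belong to $K$. So each is far exactly when $q$ has distance greater than $2\ell$ from every mark. If they are far, they all become $z\varepsilon$ in $T_\sigma$, and their number is all we need. Otherwise their subtrees in $T_\sigma$ have lower tags in $\Gamma$ and do not contain $o$. Lemma 6(b) replaces these subtrees by leaves, at the cost of changing $r$.

The exploration has bounded depth and bounded branching. It produces an explicit forest of polynomial size, with only $r$ left unspecified. Choose $r$ from the total tag counts, and evaluate $f$ with the automaton. ∎

Proposition 1 and Lemma 2 prove the algorithmic part of Theorem 1.

## 5 Related work

**Non-projective parsing.** Hardness results are known for dependency grammar recognition (Neuhaus and Bröker, 1997), second-order scores (McDonald and Pereira, 2006), arity bounds and Markovization (McDonald and Satta, 2007), and semantic parsing with latent anchors (Petit and Corro, 2023). Positive results cover the single-root constraint (Koo et al., 2007; Zmigrod et al., 2020). Each of these results concerns a particular model or formalism.

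**Restricted spanning trees.** Papadimitriou and Yannakakis (1982) studied the complexity of finding spanning trees with prescribed shapes. Recent work considers degree constraints (Bojikian et al., 2026) and the enumeration of spanning trees with odd degrees (Xu and Xu, 2026). The closest counting analogue of Theorem 1 is the dichotomy for immanants (Curticapean, 2021). There, permutations are weighted by an irreducible character, and the tractable families are those close to the determinant.

**Algebraic methods.** We use the language of forest algebras (Bojańczyk and Walukiewicz, 2008). Deriving locality from identities on contexts is in the spirit of Benedikt and Segoufin (2009). Deriving identities from triangular representations follows Almeida et al. (2009), and passing to an element of minimal rank is a standard method for matrix semigroups (Radjavi and Rosenthal, 2000). The switch in Lemma 11 is adapted from Fortune et al. (1980).

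## 6 Conclusion

We have determined which regular constraints allow a graph-based parser to be normalized exactly. Unless #P-hard problems are tractable, they are precisely those with a determinantal expansion. In this sense, the matrix-tree theorem and its minors account for every polynomial-time case.

The exponent of our algorithm depends on the constraint, and the general construction makes it large. Individual constraints, such as those in Table 1, have much smaller expansions. Our hardness results concern exact summation. They do not classify MAP inference or approximate normalization, and they do not cover constraints on word order. These questions remain open here.

## A Proofs of hardness

We assume that $Z_L$ is not #P-hard and derive (C1)–(C4). We use the #P-hardness of the permanent of a 0/1 matrix, and hence of counting perfect matchings (Valiant, 1979a). We also use the #P-hardness of counting directed Hamiltonian paths between two given vertices (Valiant, 1979b).

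The reductions may use weights from any fixed number field $\mathbb Q(\theta)$, including zero and negative weights. To see this, write each weight as $p(\theta)$ for a rational polynomial $p$ of bounded degree, and replace it by $p(x)+y$. The partition function becomes a polynomial of degree $O(n)$ in $x,y$. Interpolate it on an integer grid where $y$ is so large that all weights are positive and within a factor $2$ of each other. By homogeneity, they can be scaled into $[1,2]$.

Zero weights let us fix the heads and tags of chosen words. In the constructions below, everything is fixed except for the choices that we describe.

### A.1 Two tests

Consider a fixed gadget with two distinguished words, called *sockets*, which may coincide. Fix two trees $t,t'$. An instance consists of copies of the gadget and *free* copies of these trees. The top of each free $t$ chooses its head among the first sockets offered to it, with given weights. Free copies of $t'$ likewise choose second sockets. Suppose that each gadget copy contributes a factor $g_{ij}$ when its sockets receive $i$ and $j$ trees.

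**Lemma 8.** *Evaluating these instances is #P-hard if (a) $g_{00}=0\ne g_{10}$, or (b) $g_{00}\ne0$ and $g_{00}g_{11}\ne g_{10}g_{01}$. In (a), the factors may be matrices, provided that $g_{10}$ is invertible.*

*Proof.* (a) Use $m$ gadgets and $m$ free trees, with weights given by a matrix $B$. Only bijections contribute, so the value is $\operatorname{per}(B)\,g_{10}^m$.

(b) Normalize $g_{00}=1$. Take a bipartite graph with $m$ vertices on each side. Create a free $t$ for each left vertex and a free $t'$ for each right vertex. For an edge $ij$, create three gadgets. The first offers its sockets to $i$ and $j$ with weight $1$. The second offers only its first socket to $i$, and the third offers only its second socket to $j$, both with weight $-1$.

With commuting variables satisfying $\xi_i^2=\eta_j^2=0$, this edge contributes
$$(1+g_{10}\xi_i+g_{01}\eta_j+g_{11}\xi_i\eta_j)(1-g_{10}\xi_i)(1-g_{01}\eta_j)=1+(g_{11}-g_{10}g_{01})\xi_i\eta_j.$$
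The instance value is the coefficient of $\prod_i\xi_i\prod_j\eta_j$ in the product over edges. It equals $(g_{11}-g_{10}g_{01})^m$ times the number of perfect matchings. ∎

### A.2 Large groups of siblings

**Lemma 9.** *Condition (C1) holds.*

*Proof.* We may assume that $s_1+s_2\ne\varepsilon$. Let $W$ be the span, over the algebraic numbers, of the translates of
$$(h_1,h_2)\mapsto f(D[\omega\cdot s_1+h_1,\omega\cdot s_2+h_2]).$$
It is finite-dimensional by regularity. Pairs of forests act on $W$ by commuting translations, and $(\omega\cdot s_1,\omega\cdot s_2)$ acts as the identity. Triangularize this action, and let $\chi$ be a diagonal entry. It is multiplicative under $+$, and $\chi(s_1,s_2)\ne0$.

Every linear functional on $W$ is a combination of evaluations. Hence every matrix entry of the action, including $\chi$, belongs to $W$. Using boundedly many calls to $Z_L$, we can therefore sum $\chi$ over the weighted spanning forests of any graph with two roots. Gadgets placed side by side contribute multiplicatively, so Lemma 8 applies. By part (a), deleting a subtree preserves $\chi\ne0$.

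Call a leaf $p$ of a pair $H$ *live* if $\chi(H)\ne0$. Let $r(s)$ be the factor by which $\chi(H)$ changes when $s$ is attached below $p$. If $r(s)\ne0$, part (b) gives
$$r(s)\,r(s+t+t')=r(s+t)\,r(s+t')$$
for trees $t,t'$. If $r(s)=0$, all extensions of $s$ also have value zero. By induction, $r$ is multiplicative over the trees of a forest.

Let $(H',p')$ be another live leaf, with function $r'$. Form a gadget from $H-p$, $H'-p'$ and one extra word. This word chooses either the head and tag of $p$ or those of $p'$. Weight the choices so that each contributes $1$. With both sockets at this word, and the same free tree $t$ at both, we get
$$g_{00}=2,\qquad g_{10}=g_{01}=r(t)+r'(t),\qquad g_{11}=r(t)^2+r'(t)^2.\tag{3}$$
Thus $g_{00}g_{11}-g_{10}g_{01}=(r(t)-r'(t))^2$, and part (b) forces $r=r'$.

Put $x_b=r(b)$. Then $r(b(s))=x_b\,r(s)$: if $x_b\ne0$, the new leaf $b$ is live, and otherwise both sides vanish. Let $y_{i,a}$ be the value of $\chi$ on a single node $a$ in coordinate $i$. The same argument at top nodes shows that $\chi(h_1,h_2)$ is the product of $y_{i,a}$ over the top nodes and $x_b$ over the lower nodes.

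Since $\chi(s_1,s_2)\ne0$, all factors in an admissible pair are nonzero. Nonzero values of $\chi$ are $\omega$-th roots of unity. Applying this to $a$ and $a(b)$ shows that these factors are too.

Each admissible pair therefore acts invertibly on $W$, and so has order dividing $\omega$. Two pairs with the same counts modulo $\omega$ have the same diagonal. Their quotient is unipotent and has finite order, so it is the identity. Evaluating the original function gives (C1). ∎

### A.3 Branching

**Lemma 10.** *Condition (C2) holds.*

*Proof.* Fix a pump $u$, and call a copy of it a *block*. Consider trees of blocks, in which the children of a block are placed in its hole. Leave the hole of one leaf block, the *bottom*, open, and fill the other leaf holes with $\varepsilon$. The resulting contexts form a semigroup $\mathcal M$, in which $u$ is an identity up to $\equiv$. The *spine* is the path of blocks from top to bottom. We prove that $X\equiv u$ for every $X\in\mathcal M$, which includes (C2).

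Let $W$ be the span, over the algebraic numbers, of the functions $X\mapsto f(CXs)$ on $\mathcal M$. This finite-dimensional space carries the action $(Y\cdot g)(X)=g(XY)$. It suffices to show that each composition factor $\rho$ is the one-dimensional representation with value $1$. Then every $Y$ acts unipotently and with finite order, hence as the identity, and $Y\equiv u$ follows. As in Lemma 9, all matrix entries of $\rho$ belong to $W$ and can be summed using $Z_L$.

**Reduction to scalars.** Here a gadget is a digraph on blocks with algebraic weights, with no arc entering its top or leaving its bottom. Define $\rho(G)$ as the weighted sum of $\rho$ over its arborescences. Chaining gadgets multiplies their values.

Choose $G_0$ such that $\rho(G_0)$ has minimal nonzero rank, and let $U$ be its image. By irreducibility, $\rho(G_0X_0G_0)\ne0$ for some $X_0\in\mathcal M$. Put $\Pi=\rho(G_0X_0)$. By minimality, $\Pi$ has image $U$ and is invertible on $U$. Define
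$$\varphi(G)=\Pi\rho(G)|_U.$$
Its rank is that of $\Pi\rho(G)\Pi$, so it is zero or invertible. If we chain gadgets with $G_0X_0$ before each one, their $\varphi$-values multiply.

For a block $p$ of $X$ other than the bottom, write $X_p$ for $X$ with a new leaf block below $p$. Lemma 8(a) shows that $\varphi(X)=0$ implies $\varphi(X_p)=0$.

We claim that $\varphi(X_p)$ is always a scalar multiple of $\varphi(X)$. If $p$ is a leaf, then $X_p\equiv X$. Otherwise, let $q$ be a child of $p$ in $X$. In $X_p$, let $q$ choose between $p$, with weight $1$, and the new block, with weight $-c$. The second choice is equivalent to $X$. So $\varphi(X_p)-c\,\varphi(X)$ is zero or invertible for every $c$. If $\varphi(X)$ is invertible, take $c$ to be an eigenvalue of $\varphi(X)^{-1}\varphi(X_p)$. This proves the claim.

Every element of $\mathcal M$ is built from its spine by adding leaves. Hence $\varphi(X)=\psi(X)\,\Pi|_U$ for a scalar function $\psi$ that equals $1$ on paths.

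**Identifying the scalar.** Lemma 8(b) now applies to $\psi$. When $\psi(X)\ne0$, it shows that the ratio $\psi(X_p)/\psi(X)$ is unchanged by deleting an off-spine leaf other than $p$. Delete such leaves until none is left. If $p$ is off the spine, it is now a leaf, and the ratio is $1$. If $p$ is on the spine, the ratio is $\kappa=\psi(u(u\varepsilon+u\square))$. Therefore
$$\psi(X)=\kappa^{d(X)},$$
where $d(X)$ counts the side trees attached to the spine, and $0^0=1$.

In particular, $\psi$ is multiplicative. By its definition, there are a vector $x$ and a functional $\lambda$ with $\lambda\rho(X)x=\psi(X)$ for all $X$. The vectors $\rho(Y)x$ span the representation, so $\lambda\rho(X)=\psi(X)\lambda$. The kernel of $\lambda$ is thus invariant, and is zero by irreducibility. Hence $\rho=\psi$.

**Excluding $\kappa\ne1$.** Take a digraph on $m$ vertices with a source and a sink. Replace each vertex by three blocks $p,p',q$. The block $p'$ is a child of $p$, and $q$ chooses $p'$ with weight $1$ or $p$ with weight $-1$. Each arc lets the $p$-block of its endpoint choose the $q$-block of its origin. The top is the $p$-block of the source, and the bottom is the $q$-block of the sink.

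In an arborescence of the digraph, the two choices at any vertex off the source–sink path cancel. A Hamiltonian path contributes $(1-\kappa)^m$. If $\kappa\ne1$, we can therefore count Hamiltonian paths. So $\kappa=1$, as required. ∎

### A.4 Long-range connections

Consider a weighted digraph with several roots and two terminals $t_1,t_2$ without outgoing arcs. Let $M_{ij}$ be the total weight of spanning forests in which $t_1$ lies below root $i$ and $t_2$ lies below root $j$. Lemma 1 computes the row sums and column sums of $M$, and also $M_{12}-M_{21}$.

**Lemma 11.** *With two roots, computing $M_{11}$ is #P-hard.*

*Proof.* First consider three roots $0,1,2$. By merging roots, an oracle for the two-root problem computes $\sum_{i,j\in S}M_{ij}$ for $S=\{1\}$, $\{2\}$ and $\{1,2\}$. This gives $M_{12}+M_{21}$, and hence $M_{12}$. So it suffices to show that $M_{12}$ is hard with three roots.

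Let $H$ be a simple graph on $\{1,\dots,\nu\}$, with $\nu$ even and edges $e_1,\dots,e_m$. Create vertices $p_0,\dots,p_m$, $q_0,\dots,q_m$ and $g_0,\dots,g_\nu$, with $g_0=q_m$. For each $j$ and both orderings $(v,v')$ of $e_j$, add the following paths with unit weights:
$$q_{j-1}\to\alpha_j^v\to\beta_j^v\to q_j,\qquad p_j\to\gamma_j^v\to\alpha_j^{v'}\to p_{j-1},\qquad g_{v-1}\to\beta_j^v\to\gamma_j^v\to g_v.$$
For each $v$, also add a new three-arc path from $g_{v-1}$ to $g_v$ of weight $-\deg(v)/2$. Root $1$ is $p_m$ and root $2$ is $q_0$. The terminals are $t_1=p_0$ and $t_2=g_\nu$.

Let $P$ and $Q$ be disjoint paths from $p_m$ to $p_0$ and from $q_0$ to $g_\nu$. Suppose inductively that $p_{j-1}\in P$ and $q_{j-1}\in Q$. The successor of $q_{j-1}$ is some $\alpha_j^v$, so the predecessor of $p_{j-1}$ is $\alpha_j^{v'}$. Disjointness forces $Q$ to continue to $\beta_j^v$ and $P$ to arrive from $\gamma_j^v$. It then forces $Q$ to continue to $q_j$ and $P$ to arrive from $p_j$. Only the pair $\beta_j^{v'},\gamma_j^{v'}$ remains free. We regard this as orienting $e_j$ towards $v'$.

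After $g_0$, the path $Q$ goes from each $g_{v-1}$ to $g_v$ through a free pair or through the extra path. Every pair $(P,Q)$ therefore has $6m+3\nu$ arcs, and their total weight is
$$\sum_{\text{orientations}}\ \prod_v\Big(\operatorname{indeg}(v)-\tfrac12\deg(v)\Big)=2^m(-\tfrac14)^{\nu/2}\operatorname{pm}(H),$$
where $\operatorname{pm}(H)$ counts perfect matchings. Indeed, each factor is a sum of terms $\pm\frac12$ over incident edges. After expansion, a term survives the sum over orientations only if every chosen edge is chosen by both endpoints.

Multiply all weights by an indeterminate $\xi$, and join root $0$ to every non-root vertex with weight $1$. The displayed quantity is the coefficient of $\xi^{6m+3\nu}$ in $M_{12}$, which interpolation recovers. ∎

**Lemma 12.** *Conditions (C3) and (C4) hold.*

*Proof.* Fix a pump $u$ and take a two-root instance of Lemma 11. Replace each non-terminal vertex of out-degree $d$ by
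$$u\square_1\oplus(u\square_2\oplus(\cdots\oplus(u\square_d\oplus u\varepsilon))),$$
with one hole for each outgoing arc. An arc lets the top of the tree at its endpoint attach at the corresponding hole, with the weight of the arc. Unused holes are empty. The terminals will be trees $\tau_1,\tau_2$ that begin with $u$.

By (C2), the tree grown from a root is equivalent to $u\varepsilon$, $\tau_1$, $\tau_2$ or $\tau_1\oplus\tau_2$, according to the terminals it contains.

For (C4), take $\tau_1=us$ and $\tau_2=ut$, and place the two roots in the holes of $D$. The partition function is
$$M_{11}f(D[us\oplus ut,u\varepsilon])+M_{22}f(D[u\varepsilon,us\oplus ut])+M_{12}f(D[us,ut])+M_{21}f(D[ut,us]).$$
Use the known row and column sums to eliminate all entries but $M_{11}$. Its coefficient is the difference between the two sides of (C4). By Lemma 11, this difference is zero.

For (C3), take $\tau_2=us$, and let $\tau_1$ be $uX$ applied to the tree grown from root $2$. Place root $1$ in an arbitrary context $C$. A spanning forest now gives a parse exactly when $t_1$ lies below root $1$, since otherwise it creates a cycle. The partition function is
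$$M_{11}f(C(uXu\varepsilon\oplus us))+M_{12}f(CuXus).$$
Since $M_{11}+M_{12}$ is known, Lemma 11 forces the two values of $f$ to agree. ∎

## B Remaining proofs

*Proof of decidability in Theorem 1.* The finite algebra of $\equiv$-classes is computable from an automaton, as are the classes of contexts of the form $a(X)$. Every two-hole context has the form $C(X\square_1+Y\square_2)$, and it suffices to test (C2) for $j<2\omega$. Thus (C2)–(C4) are finite checks. For (C1), augment the class of a forest with its sets of top and lower tags and their counts modulo $\omega$. The realizable values form a finite set, computable by closure under $+$ and the operations $a(\cdot)$. ∎

*Proof of Corollary 1.* Under the stated hypothesis, boundedly many queries determine $f$, so Lemma 2 applies.

Conversely, if $Z_L$ is not #P-hard, then (C1)–(C4) hold. Apply the proof of Proposition 1 to a forest with at least $k$ inner nodes. The root is the only mark, so there are no islands and $f=c_{\emptyset,\emptyset}$. The procedure explores a bounded neighborhood of the root through small families. It replaces each large family by copies of a fixed tree, whose number matters only modulo $\omega$. It then chooses $r$ from these residues and $n\bmod\omega$. For a large enough multiple $b$ of $\omega$, the $b$-view and $n\bmod b$ supply all this information. ∎

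*Proof of Theorem 2.* Suppose that $Z_L^{\mathrm{cl}}$ is not #P-hard. Then neither is its special case $Z_L$, so (C1)–(C4) hold.

If $D[\omega\cdot s_1,\omega\cdot s_2]$ violates (C5), then the space $W$ in Lemma 9 is nonzero. It gives a character $\chi$ with $\chi(s_1,s_2)\ne0$. Deleting subtrees yields live leaves with two distinct tags, and $x_b\ne0$ for a lower tag $b$ of $s_1+s_2$. Use the gadget of (3) with free leaves $b$. Multiply their attachment weights by $1$ when the socket has the first tag and by $0$ when it has the second. Then $g_{00}g_{11}-g_{10}g_{01}=x_b^2\ne0$, contradicting Lemma 8.

Now assume (C1)–(C5). Let $T\in L$ have a frequent tag $c$, and suppose that another tag $a$ occurs at least $k\omega N$ times. Then $a$ is frequent or has a family of at least $\omega N$ members. In either case $T\equiv D(\omega\cdot t)$, where $t$ contains $a$ and $c$ is frequent in $D$. Applying Lemma 3 to $c$ contradicts (C5).

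Hence every parse in $L$ with a frequent tag gives the same tag to all but boundedly many words. There are polynomially many such taggings. For each of them the clustered weights reduce to ordinary weights, and Theorem 1 applies. The parses of $L$ with any other tagging have no frequent tag. Boundedly many queries recognize them and reveal all their heads, with tags. Each run again reduces to ordinary weights, and the proof of Lemma 2 sums over it. ∎

*Proof of Corollary 2.* If the number of inner nodes is bounded, then boundedly many queries either reject a parse or reveal its shape and all its heads, with tags. The proof of Lemma 2 applies in both models.

Otherwise some $t\in\mathcal A$ has a frequent tag $c$. If (C1)–(C4) held, Lemma 4 with $\Gamma=\{c\}$ and $D=t+\square$ would give
$$f(t+\omega\cdot\emptyset+\omega\cdot\emptyset(c))=f(t+\omega\cdot\emptyset)=1.$$
This is impossible, because null words have no children in $L$. By Theorem 1, $Z_L$ is #P-hard, and so is $Z_L^{\mathrm{cl}}$. ∎
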